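# A Short Proof of the Nash Equilibrium Theorem for Mixtures of Proprietary Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Tavakoli, Emerson and Kratsios (2025) synchronize an ensemble of black-box predictors through a dynamic game. Their main theorem says that when a coupled Riccati system is solvable, the game has exactly one feedback Nash equilibrium, given by an explicit affine rule. We deduce both existence and uniqueness from one identity, obtained by expanding a square and telescoping the cross term. The proof uses no value functions, no dynamic programming principle and no positivity of the Riccati matrices.

The printed theorem omits one discount factor, and an independence hypothesis that its proof uses. We restore both and show by example that each is needed. The same argument gives a version for encoders with memory.

## 1. Introduction

An ensemble of proprietary models cannot be trained jointly, because the encoders are hidden. Yang et al. (2025) therefore let each agent adjust only a linear readout of its own features, while a server mixes the predictions. Every agent pays for the error of the mixture and for the size of its own readout. Their federated algorithm computes the feedback Nash equilibrium of this game.

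They obtain the equilibrium by dynamic programming, which requires four things:

1. a theorem characterizing feedback equilibria through coupled Bellman equations;
2. an induction showing that the value functions are quadratic;
3. convexity of each stage problem, which rests on positivity of the Riccati matrices;
4. substitution of the minimizers into the Bellman equations, to identify the next value functions.

**Main Contribution.** We replace these steps by a single comparison of two trajectories (Lemma 3). An agent's cost is a sum of squares, so a deviation changes it by a cross term plus another sum of squares. The Riccati system makes the cross term telescope, leaving only a contribution from the first move. That contribution is zero for the proposed rule, which gives existence. For any other profile it can be made negative at the last time the two disagree, which gives uniqueness among all Borel feedback rules (Theorem 1). No outside result on games or control is used.

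**Secondary Contributions.** The identity gives the exact loss from any unilateral deviation. We correct the printed statement in two places (Remark 2). We also treat encoders with memory, which the original proof does not cover (Proposition 4).

**Organization of the Paper.** Section 2 defines the game. Section 3 states the theorem and the identity, and Section 4 applies them to the encoder classes of Yang et al. (2025). The proofs and counterexamples are in Appendix A.

### 1.1 Related Work

The standard proof for affine-quadratic games is that of Başar and Olsder (1998, Corollary 6.1). Yang et al. (2025) follow it, as does their sequel (Yang et al., 2026). Salizzoni et al. (2025) also rely on it for the finite horizon.

The usual alternative is completion of squares, as in Li et al. (2022, Section IV), who work with linear feedback rules. It avoids the Bellman equations. It still needs a quadratic candidate value function and a separate induction for positivity (their Proposition 1).

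**Variational Approaches to Dynamic Games.** Our tools are classical. Cancelling a cross term against an adjoint variable underlies the sufficiency theorem of Mangasarian (1966). The closest computation we know is Li et al. (2022, Lemma 1), for *open-loop* equilibria. Wu et al. (2024) study open-loop games with random coefficients. Sun and Yong (2016) and Laine et al. (2021) study feedback equilibria by building the opponents' rules into each player's problem. Cost-difference identities based on value functions appear in Fazel et al. (2018) and Hambly et al. (2023). Looking at the last time of disagreement is the familiar idea behind backward induction.

Our contribution is to run the adjoint computation along a profile whose *first* move is arbitrary. One identity then proves the whole feedback theorem, including uniqueness among nonlinear rules.

### 1.2 Notation and Conventions

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A vector or matrix $X$ with $Nd_z$ rows is split into $N$ blocks of $d_z$ rows, and $X^i$ or $[X]^i$ denotes block $i$. The orthogonal projection of $\mathbb R^{Nd_z}$ onto block $i$ is $\Pi_i$. Time arguments of matrices are omitted when clear.

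## 2. The Online Proprietary Game

**The Agents - Readouts of Frozen Encoders.** Fix $N$ agents and a look-back window $0,\dots,T$. At time $t$, the encoder of agent $i$ produces a random matrix $Z_t^i\in\mathbb R^{d_y\times d_z}$, and the agent chooses a readout $\beta^i_t\in\mathbb R^{d_z}$. The stacked predictions $\hat Y_t\in\mathbb R^{Nd_y}$ follow

$$
\hat Y_{t+1}=\hat Y_t+\mathbf Z_t\beta_t,\qquad \mathbf Z_t=\operatorname{diag}[Z^1_t,\dots,Z^N_t]. \tag{1}
$$

Unless stated otherwise, we assume the following.

> **(A)** The matrices $\mathbf Z_0,\dots,\mathbf Z_{T-1}$ are square-integrable, and independent of one another and of $\hat Y_0$.

Features of different agents at the same time may be dependent.

**The Server - Given Mixture Weights.** The targets $y_t\in\mathbb R^{d_y}$ and weights $w_t\in\mathbb R^N$ on the window are fixed data. Put $\mathbf w_t=[w^1_tI_{d_y},\dots,w^N_tI_{d_y}]^\top$, so that the mixture is $\mathbf w_t^\top\hat Y_{t+1}$. The weights need not be normalized.

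**The Equilibrium.** A *profile* is a sequence $\sigma=(\sigma_t)_{t<T}$ of Borel maps $\mathbb R^{Nd_y}\to\mathbb R^{Nd_z}$, played as $\beta_t=\sigma_t(\hat Y_t)$. A *deviation of agent $i$* from $\sigma$ is a profile that differs from it only in block $i$.

Let $\alpha_i\ge0$, $\gamma_i>0$ and $\lambda_{i,t}=e^{-\alpha_i(T-1-t)}$. Starting from $\hat Y_t=\xi$, agent $i$ pays

$$
J_i(t,\xi;\sigma)=\mathbb E\sum_{s=t}^{T-1}\lambda_{i,s}\Big(\|\mathbf w_s^\top\hat Y_{s+1}-y_{s+1}\|^2+\gamma_i\|\beta^i_s\|^2\Big)\in[0,\infty]. \tag{2}
$$

As usual, $\sigma$ is a *feedback Nash equilibrium* if, for every $i$, $t$ and $\xi$, no deviation of agent $i$ lowers $J_i(t,\xi;\cdot)$. The objective of Yang et al. (2025) is $J_i(0,\xi;\sigma)$ integrated against the law of $\hat Y_0$, so random initial predictions are covered.

## 3. Main Results

### 3.1 Optimal Client-Side Behaviour

The unknowns are matrices $P_i(t)\in\mathbb R^{Nd_y\times Nd_y}$ and vectors $S_i(t)\in\mathbb R^{Nd_y}$. Table 1 lists the coefficients of Yang et al. (2025, Table 1), written with $\mathbf Z_t$.

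**Table 1.** Coefficients at time $t$. Here $\Lambda=\operatorname{diag}[\lambda_{i,t}I_{d_z}]_{i=1}^N$ and $\Gamma=\operatorname{diag}[\gamma_iI_{d_z}]_{i=1}^N$.

| Matrix | Expression |
|---|---|
| $D$ | $\mathbb E\,\mathbf Z_t$ |
| $D_i$ | $\mathbb E[\mathbf Z_t^\top P_i(t+1)\mathbf Z_t]$ |
| $\widehat A$ | $\mathbb E[\mathbf Z_t^\top\mathbf w_t\mathbf w_t^\top\mathbf Z_t]$ |
| $A$ | $A^i=[D_i^\top]^i$ |
| $B$ | $B^i=[D^\top P_i(t+1)^\top]^i$ |
| $C$ | $C^i=[D^\top S_i(t+1)]^i$ |
| $M$ | $\Lambda\Gamma+A+\Lambda\widehat A$ |
| $G$ | $-M^{-1}(\Lambda D^\top\mathbf w_t\mathbf w_t^\top+B)$ |
| $H$ | $M^{-1}(\Lambda D^\top\mathbf w_ty_{t+1}-C)$ |

We name the three brackets that recur in their system:

$$
\begin{aligned}
Q_i&=\lambda_{i,t}\mathbf w_t\mathbf w_t^\top+P_i(t+1),\qquad q_i=S_i(t+1)-\lambda_{i,t}\mathbf w_ty_{t+1},\\
R_i&=\lambda_{i,t}\widehat A+D_i+\lambda_{i,t}\gamma_i\Pi_i=\mathbb E[\mathbf Z_t^\top Q_i\mathbf Z_t]+\lambda_{i,t}\gamma_i\Pi_i .
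\end{aligned}\tag{3}
$$

**Theorem 1 (Agents: The Unique Feedback Nash Equilibrium).** *Suppose that the system*

$$
P_i(t)=G^\top R_iG+Q_iDG+(Q_iDG)^\top+Q_i,\qquad M(t)\text{ invertible},\qquad P_i(T)=0, \tag{4}
$$

*for $1\le i\le N$ and $0\le t<T$, has a solution. Define $S_i$ by*

$$
S_i(t)=G^\top R_iH+Q_iDH+G^\top D^\top q_i+q_i,\qquad S_i(T)=0. \tag{5}
$$

*Then the game has exactly one feedback Nash equilibrium, namely*

$$
\pi_t(\xi)=G(t)\xi+H(t),\qquad t=0,\dots,T-1 .
$$

**Remark 2 (Relation to the Printed Statement).** Theorem 1 is the theorem of Yang et al. (2025, Section 3.2) with two repairs. Appendix A.4 shows that it is false if either is omitted.

(a) Their recursions have $\widehat A$ where $R_i$ has $\lambda_{i,t}\widehat A$. The factor is present in their Bellman equation and is lost in the final substitution.

(b) Their proof takes $\mathbf Z_t$ to be independent of $\hat Y_t$, although their statement does not say so. Assumption (A) is the usual form of this hypothesis. It also records the second moments that appear in Table 1.

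Recursion (4) preserves symmetry, so $P_i$, $Q_i$ and $D_i$ are symmetric. Reading the last three lines of Table 1 one block row at a time therefore gives

$$
M^i=[R_i]^i,\qquad [MG]^i=-[D^\top Q_i]^i,\qquad [MH]^i=-[D^\top q_i]^i. \tag{6}
$$

### 3.2 The Cost of a Unilateral Deviation

**Lemma 3 (Agents: Exact Cost of Deviating).** *Under the hypotheses of Theorem 1, fix $i$, $t$ and $\xi$. Let $\sigma$ be a profile with $\sigma_s=\pi_s$ for all $s>t$. Let $\sigma'$ be a deviation of agent $i$ from $\sigma$ with $J_i(t,\xi;\sigma')<\infty$. Write $(\hat Y,\beta)$ and $(\hat Y+h,\beta+k)$ for the trajectories of $\sigma$ and $\sigma'$ from $(t,\xi)$. Then*

$$
\begin{aligned}
J_i(t,\xi;\sigma')-J_i(t,\xi;\sigma)={}&2\big\langle M(t)\big(\sigma_t(\xi)-\pi_t(\xi)\big),\,k_t\big\rangle\\
&+\mathbb E\sum_{s=t}^{T-1}\lambda_{i,s}\Big(\|\mathbf w_s^\top h_{s+1}\|^2+\gamma_i\|k_s^i\|^2\Big).
\end{aligned}\tag{7}
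$$

For $\sigma=\pi$ this is a Pythagorean identity. The deviating agent loses exactly the discounted squared change in the mixture, plus the penalty on the change in its own readout. The proof applies unchanged if the deviation depends on the whole history since time $t$.

## 4. Use-Cases: Encoders With and Without Memory

### 4.1 Pre-Trained Encoders and Random Feature Networks

Deterministic encoders satisfy (A). So do random feature networks with frozen weights and Gaussian noise drawn afresh at each step. Theorem 1 applies directly to both.

### 4.2 Echo-State Agents

Echo-state features are generally dependent across time, and the unconditional expectations in Table 1 can then give the wrong rule (Example 6). The remedy is to condition on what the agents know.

Let $(\mathcal F_t)$ be a filtration describing their common information, with $\mathbf Z_t$ measurable with respect to $\mathcal F_{t+1}$. This includes the case in which they see $\mathbf Z_t$ before acting. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

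A rule $\sigma_t$ may now be $\mathcal F_t\otimes\text{Borel}$-measurable. A starting state $\xi$ is any $\mathcal F_t$-measurable vector, and $\mathbb E_t$ replaces $\mathbb E$ in (2). Inequalities between costs, and equality of rules, are understood almost surely for each such $\xi$.

Keep $Q_i$ and $q_i$ as in (3), and set $R_i=\mathbb E_t[\mathbf Z_t^\top Q_i\mathbf Z_t]+\lambda_{i,t}\gamma_i\Pi_i$. In (4)–(6), substitute

$$
Q_iD\to\mathbb E_t[Q_i\mathbf Z_t],\qquad D^\top Q_i\to\mathbb E_t[\mathbf Z_t^\top Q_i],\qquad D^\top q_i\to\mathbb E_t[\mathbf Z_t^\top q_i], \tag{8}
$$

and replace the free-standing $Q_i$ and $q_i$ by $\mathbb E_tQ_i$ and $\mathbb E_tq_i$. Equation (6) now serves as the definition of $M$, $G$ and $H$.

**Proposition 4 (Encoders with Memory).** *Drop (A). Suppose that the features are bounded, as they are for hard-sigmoid reservoirs. Suppose also that the conditional system has a solution with each $M(t)^{-1}$ essentially bounded. Then $\pi_t(\xi)=G(t)\xi+H(t)$ is the unique feedback Nash equilibrium.*

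## 5. Conclusion and Future Work

Both halves of the equilibrium theorem follow from identity (7). Beyond the recursion itself, the only property of the Riccati matrices used is their symmetry. As in Yang et al. (2025), invertibility of $M(t)$ remains a hypothesis. It would be useful to have conditions on the weights and features that guarantee it.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

Both trajectories are square-integrable. Indeed, finite cost puts the deviating readouts in $L^2$, every other readout is deterministic or affine in the state, and $\mathbf Z_s$ is independent of the vector it multiplies.

Expanding the squares in (2) gives the second line of (7) plus $2\sum_{s=t}^{T-1}c_s$, where

$$
c_s=\lambda_{i,s}\,\mathbb E\big[\langle\mathbf w_s^\top\hat Y_{s+1}-y_{s+1},\,\mathbf w_s^\top h_{s+1}\rangle+\gamma_i\langle\beta_s^i,k_s^i\rangle\big].
$$

Put $m_s=\mathbb E\langle P_i(s)\hat Y_s+S_i(s),\,h_s\rangle$, so that $m_T=0$. With all matrices taken at time $s$,

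$$
\begin{aligned}
c_s+m_{s+1}&=\mathbb E\big[\langle Q_i(\hat Y_s+\mathbf Z_s\beta_s)+q_i,\;h_s+\mathbf Z_sk_s\rangle+\lambda_{i,s}\gamma_i\langle\Pi_i\beta_s,k_s\rangle\big]\\
&=\mathbb E\big[\langle a_s,h_s\rangle+\langle b_s,k_s\rangle\big],
\end{aligned}\tag{9}
$$

where

$$
a_s=Q_i\hat Y_s+Q_iD\beta_s+q_i,\qquad b_s=R_i\beta_s+D^\top Q_i\hat Y_s+D^\top q_i .
$$

The first equality uses (1) and (3). The second averages over $\mathbf Z_s$, which is independent of $(\hat Y_s,\beta_s,h_s,k_s)$. By (6),

$$
b_s^i=\big[M\big(\beta_s-\pi_s(\hat Y_s)\big)\big]^i .
$$

*If $s>t$*, then $\beta_s=G\hat Y_s+H$, so $b_s$ vanishes in block $i$. The other agents use $\pi_s$ on both trajectories, so $k_s-Gh_s$ vanishes outside block $i$. Hence $\langle b_s,k_s\rangle=\langle G^\top b_s,h_s\rangle$. Equations (4) and (5) say, term by term, that

$$
a_s+G^\top b_s=P_i(s)\hat Y_s+S_i(s).
$$

Thus (9) reads $c_s+m_{s+1}=m_s$.

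*If $s=t$*, then $h_t=0$, and $k_t$ is deterministic and vanishes outside block $i$. Thus (9) reads

$$
c_t+m_{t+1}=\big\langle M(t)\big(\sigma_t(\xi)-\pi_t(\xi)\big),k_t\big\rangle .
$$

Summing over $s$ cancels the terms $m_s$ and gives (7). ∎

### A.2 Proof of Theorem 1

*Existence.* Take $\sigma=\pi$ in (7). The first term is zero and the second is nonnegative, so no deviation of finite cost is profitable. Neither is one of infinite cost.

*Uniqueness.* Let $\sigma\ne\pi$ be a profile, and let $t$ be the last time with $\sigma_t\neq\pi_t$. Since $M(t)$ is invertible, there are $\xi$ and $i$ such that $d=M(t)(\sigma_t(\xi)-\pi_t(\xi))$ has $d^i\ne0$.

Let agent $i$ subtract $\varepsilon d^i$ from its rule at time $t$ and change nothing else. Then $k_t=-\varepsilon\Pi_id$, and $k_s=G(s)h_s$ for $s>t$. So $(h,k)$ is $\varepsilon$ times a fixed square-integrable process. By (7), the agent's cost from $(t,\xi)$ changes by

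$$
-2\varepsilon\|d^i\|^2+O(\varepsilon^2),
$$

which is negative for small $\varepsilon>0$. Hence $\sigma$ is not an equilibrium. ∎

### A.3 Proof of Proposition 4

By the backward recursion, $P_i(s)$, $S_i(s)$, $M(s)$, $G(s)$ and $H(s)$ are bounded and $\mathcal F_s$-measurable. Take $\sigma$ and $\sigma'$ as in Lemma 3, without requiring finite cost. Both trajectories are square-integrable on each $\mathcal F_t$-event

$$
\{\|\xi\|+\|\sigma_t(\xi)\|+J_i(t,\xi;\sigma')\le n\}.
$$

On this event, repeat Appendix A.1 with $\mathbb E_t$ in place of $\mathbb E$. The second equality in (9) now follows by conditioning on $\mathcal F_s$, with the substitutions of Section 4.2 made in $a_s$ and $b_s$. The two cases use only (4)–(6) and the $\mathcal F_t$-measurability of $k_t$. Letting $n\to\infty$, the conditional form of (7) holds wherever $J_i(t,\xi;\sigma')$ is finite. Existence follows as before.

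For uniqueness, choose $t$, $\xi$ and $i$ as in Appendix A.2, now with $\mathbb P(d^i\neq0)>0$. The perturbation $-\varepsilon d^i$ is $\mathcal F_t$-measurable, so it is allowed. By boundedness, it changes the cost by at most $(-2\varepsilon+K\varepsilon^2)\|d^i\|^2$ for some constant $K$. For small $\varepsilon>0$ this is negative on $\{d^i\ne0\}$. ∎

### A.4 Counterexamples for Remark 2

In both examples $N=2$, $d_y=d_z=1$, $\gamma_1=\gamma_2=1$, $y_t=0$, $w_t=(1,0)$ and $Z_t^2=0$. Then $S_i=0$, $H=0$ and $M$ is diagonal with positive entries, so the system is solvable in both its printed and corrected forms. Only the $(1,1)$ entries of $P_1$ and $G$ can be nonzero. Call them $p_t$ and $g_t$.

**Example 5 (The Discount Factor).** Let $T=3$, $Z_t^1=1$ and $\alpha_1=\alpha_2=\ln2$. The discounts $\lambda_t$ are $\frac14,\frac12,1$, and (4) becomes

$$
g_t=-\frac{\lambda_t+p_{t+1}}{2\lambda_t+p_{t+1}},\qquad p_t=-\lambda_tg_t .
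$$

This gives $p_2=\frac12$, $p_1=\frac13$ and $g_0=-\frac7{10}$. The printed recursion adds $(1-\lambda_t)g_t^2$ to $p_t$, which gives $p_2=\frac12$, $p_1=\frac59$ and $g_0=-\frac{29}{38}$. By the uniqueness in Theorem 1, the printed rule is not an equilibrium.

**Example 6 (Independence).** Let $T=2$ and $\alpha_1=\alpha_2=0$. Let $Z^1_0=Z^1_1=\zeta$ be a single fair random sign. Then $D=0$, so Table 1 prescribes $\beta=0$. From $\hat Y_0^1=1$, this costs agent 1 exactly $2$.

Suppose it plays instead $\beta_0^1=\frac14$ and $\beta^1_1=-2\hat Y^1_1(\hat Y_1^1-1)$. Then $\hat Y_1^1=1+\zeta/4$, so $\beta_1^1=-\zeta\hat Y_1^1/2$ and $\hat Y^1_2=\hat Y^1_1/2$. Its cost is

$$
\tfrac1{16}+\tfrac32\,\mathbb E\big[(\hat Y_1^1)^2\big]=\tfrac{53}{32}<2 .
$$

So without independence across time, the rule of Table 1 need not be an equilibrium.
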